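# Optimal Rates for Location Estimation and Stochastic Optimization Under Oblivious Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order optimization when each stochastic gradient is further perturbed by independent *oblivious* noise, whose law is unknown, may have no moments, and need only equal zero with probability $\alpha$. The basic task in this model is to estimate, to accuracy $\varepsilon$, the shift between two samples that share the oblivious noise law but carry different noises of variance $\sigma^2$. The best known estimator uses a number of samples exponential in $\sigma/\varepsilon$. First, we show that $\Theta(\alpha^{-2}(\sigma/\varepsilon)^4)$ samples are necessary and sufficient, in every dimension and in polynomial time, and we find the exact rate under every moment of order $p>1$. Second, when the oblivious noise is symmetric or one gradient is known, we determine the optimal rates for convex and strongly convex costs. For non-convex costs and fixed $\alpha$, the optimal query complexity is $\widetilde\Theta(\varepsilon^{-6})$, against the classical $\varepsilon^{-4}$. Finally, without such side information, exponentially many queries are necessary even if a very long list of answers is allowed. The upper bounds come from a bounded nonlinearity, fitted to data, whose average over the noise is nearly the identity.

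## 1 Introduction

Stochastic first-order methods solve

$$\min_{x\in\mathcal X} f(x),\qquad \mathcal X\subseteq\mathbb R^d,$$

from noisy gradients. In the oblivious noise model of Diakonikolas, Karmalkar, Park and Tzamos (2023), a query at $x$ returns

$$Y=W(x)+\xi. \tag{1}$$

Here $W(x)$ is an ordinary stochastic gradient, whose law may be skewed and may change with $x$. The independent term $\xi$ has the same unknown law at every query, as with interference on a communication channel. It is assumed only that $\mathbb P(\xi=0)\ge\alpha$, so most answers can be arbitrarily large.

The answers need not determine $\nabla f(x)$, but they do determine differences of gradients. Recovering a difference is the *noisy location estimation* problem: estimate $\theta\in\mathbb R^d$ from $n$ independent copies of each of

$$R=w+\xi\qquad\text{and}\qquad Y=\theta+w'+\xi'. \tag{2}$$

The four random vectors are independent, $\xi$ and $\xi'$ have the same law, and $w,w'$ are centered with $\mathbb E\|w\|^2,\mathbb E\|w'\|^2\le\sigma^2$. Comparing means fails because $\xi$ may have none. Comparing medians fails because $w$ and $w'$ have different laws.

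Diakonikolas et al. (2023, Theorem 1.5) reach error $O(\varepsilon)$ with

$$\widetilde O\big((\sigma/\varepsilon)^5\,(O(1)/\alpha)^{2\sigma/\varepsilon}\big) \tag{3}$$

samples, and their optimization method pays this amount at every step. Their work leaves open whether the exponential cost is intrinsic, and what the complexity of optimization in this model is. We know of no later improvement of (3). Table 1 summarizes our answers.

**Table 1.** Samples or queries needed for small error $\varepsilon$, with finite variance and $\alpha\le1/2$. "Identified" means that $\xi$ is symmetric or one gradient is known. The constants $\Delta,L,G,D,\mu$ are defined in Section 3.

| Problem | Diakonikolas et al. (2023) | This paper |
|---|---|---|
| Location estimation | (3) | $\Theta(\alpha^{-2}\sigma^4\varepsilon^{-4})$ |
| Non-convex, identified | $\Delta L\varepsilon^{-2}$ times (3) | $\widetilde O(\alpha^{-2}\Delta L\sigma^4\varepsilon^{-6})$, $\widetilde\Omega(\alpha^{-1}\Delta L\sigma^4\varepsilon^{-6})$ |
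| Convex, identified | none stated | $\Theta(\alpha^{-2}(GD/\varepsilon)^4)$ |
| Strongly convex, identified | none stated | $\Theta(\alpha^{-2}G^4(\mu\varepsilon)^{-2})$ |
| Not identified | exponential list size | $\alpha^{-\Omega(\sigma^2/\varepsilon^2)}$ queries |

**Literature review.** For unbiased gradients of finite variance, finding an $\varepsilon$-stationary point takes $\Theta(\varepsilon^{-4})$ queries (Ghadimi and Lan, 2013; Arjevani et al., 2023). Clipping handles noise with a moment of order in $(1,2]$ (Zhang et al., 2020). Heavier tails can be handled by a fixed bounded nonlinearity if the whole noise is symmetric (Polyak and Tsypkin, 1979; Jakovetić et al., 2023; Armacki et al., 2023), and by medians if it is close to symmetric (Puchkin et al., 2024). As in the first three of these works, we analyze a bounded nonlinearity through its *denoised map*, its average over the noise. Their guarantees do not cover (1), where the total noise can be skewed even if $\xi$ is symmetric.

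Oblivious noise was first studied in regression (Suggala et al., 2019; d'Orsi et al., 2021). Delaigle and Hall (2016) consider deconvolution with an unknown symmetric error. Gupta et al. (2022) use smoothing to estimate the location of a known density. The closest work is Diakonikolas et al. (2023), from whom we take the model, the reduction to gradient differences, and the use of a random basis. Their estimator searches for a truncation window whose boundary carries little mass, and such a window may be exponentially wide. Ours works at a polynomial scale and corrects the resulting distortion.

**Contributions.**

- We construct a bounded nonlinearity whose denoised map is the identity up to a dimension-free error (Theorem 1). The main tool is an inequality for non-negative functions (Lemma 3.1).
- For every moment order $p>1$, we show that location estimation with failure probability $\beta$ has sample complexity $\Theta(\alpha^{-2}(\sigma/\varepsilon)^{2p/(p-1)}\log(1/\beta))$. We also give the optimal rate when $\xi$ has no atom (Theorems 2 and 5).
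- In the identified case, we give matching bounds for convex and strongly convex costs (Theorems 4 and 5). For non-convex costs, our bounds match up to logarithms and one factor $1/\alpha$ (Theorems 3 and 6).
- We show that without identification the number of queries must be exponential (Theorem 7).

**Paper organization.** Section 2 constructs the nonlinearity. Section 3 contains the upper bounds, Section 4 the lower bounds, and Section 5 the remaining questions. Standard facts and the proofs of the lemmas are in the Appendix.

**Notation.** We fix $p>1$ and put $k=\lceil p\rceil-1$, so $1\le k<p\le k+1$. Positive constants $C,c$ depend only on $p$ and may change between lines. The Euclidean norm is $\|\cdot\|$, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. We write $f^\star=\inf f$ and call $x$ $\varepsilon$-stationary if $\|\nabla f(x)\|\le\varepsilon$. Running times count real operations, for fixed $p$.

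## 2 Proposed Framework

We start in one dimension. Let $S(u)=1/(1+e^{-u})$. Given real numbers $r_1,\dots,r_n$, define

$$\widehat H(u)=\frac1n\sum_{i=1}^nS(u-r_i),\qquad \Gamma=\Big\{r_i+\frac ln: i\le n,\ l\in\mathbb Z,\ |l|\le n^2\Big\},\qquad \widehat M=\max_{u\in\Gamma}\widehat H'(u).$$

Let $(\lambda_u)_{u\in\Gamma}$ solve the following linear program, with a fixed rule for ties:

$$\min_\lambda\ \max_{1\le j\le k}\Big|\sum_{u\in\Gamma}\lambda_u\widehat H^{(j)}(u)-\mathbf 1\{j=1\}\Big|\quad\text{subject to}\quad\sum_{u\in\Gamma}|\lambda_u|\le\frac{2^k}{\widehat M}. \tag{4}$$

The scalar nonlinearity is

$$\mathcal N(y)=\sum_{u\in\Gamma}\lambda_u\big(\widehat H(u)-S(u-y)\big).$$

The program asks that $x\mapsto\frac1n\sum_i\mathcal N(x+r_i)$ agree with the identity to order $k$ at zero. For $p\le2$, one can put the single weight $1/\widehat M$ at a maximizer of $\widehat H'$ on $\Gamma$. Then $\mathcal N$ is a shifted and rescaled hyperbolic tangent.

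Now take vectors $R_1,\dots,R_n\in\mathbb R^d$ and a scale $s>0$. For $v\in\mathbb R^d$, let $\mathcal N_v$ be built from the numbers $\langle v,R_i\rangle/s$. Let $U$ be a uniformly random orthogonal matrix, and let $v_1,\dots,v_d$ be the columns of $\sqrt d\,U$. Define

$$\Psi(y)=\frac sd\sum_{j=1}^dv_j\,\mathcal N_{v_j}\big(\langle v_j,y\rangle/s\big).$$

Each evaluation of $\Psi$ uses a fresh $U$ and takes time polynomial in $n$ and $d$.

For optimization, the unknown offset of the noise has to be fixed. Either of two conditions suffices.

**Assumption 1.** Either (a) $\xi$ and $-\xi$ have the same law, or (b) $\mathbb EW(x_1)$ is known at the initial point $x_1$.

**Algorithm 1** (SGD with a fitted nonlinearity).

1. Query $n$ times at $x_1$. Obtain $R_1,\dots,R_n$ by multiplying the answers by independent uniform signs in case (a), or by subtracting $\mathbb EW(x_1)$ in case (b).
2. For $t=1,\dots,n$, query at $x_t$, receive $Y_t$, and set $x_{t+1}=\Pi_{\mathcal X}(x_t-\gamma_t\Psi(Y_t))$, where $\Pi_{\mathcal X}$ is the Euclidean projection.

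## 3 Main Results

Subsection 3.1 analyzes $\Psi$. The following subsections apply it to location estimation, non-convex costs and convex costs.

### 3.1 Preliminaries

**Assumption 2.** The oblivious noise vectors have a common law. Each is independent of the past and of the vector to which it is added. For some unknown $\xi_0\in\mathbb R^d$,
$$\mathbb P(\|\xi-\xi_0\|\le\rho)\ge\alpha.$$

**Assumption 3.** Given the past and the query $x$, we have $\mathbb EW(x)=\nabla f(x)$ and $\|W(x)-\nabla f(x)\|_{L^p}\le\sigma$.

*Remark 1.* The model of Diakonikolas et al. (2023) has $p=2$, $\rho=0$ and $\xi_0=0$. Every law, including the Cauchy law, satisfies Assumption 2 with $\alpha=1/2$ and some finite $\rho$. Our algorithms know $p,\alpha,\rho$ and the moment bound.

All rates are expressed through

$$\mathcal E(\sigma,\delta)=\sigma\delta^{1-1/p}+\rho\delta.$$

The first lemma says that no combination of derivatives can cancel a non-negative function. This is why (4) has a good solution for every noise law.

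**Lemma 3.1.** *Let $g:\mathbb R\to[0,\infty)$ be smooth and bounded, with bounded derivatives of every order. Let $q$ be a real polynomial of degree $m$ with $q(0)=1$. Then $\sup g\le2^{m/2}\sup|q(\partial)g|$, where $\partial$ denotes differentiation.*

For a real random variable $X$, let $Q_X=\sup_a\mathbb P(|X-a|\le1)$.

**Lemma 3.2.** *Let $w,\xi$ be independent real random variables with $\mathbb Ew=0$ and $\|w\|_{L^p}\le\sigma$. Build $\mathcal N$ from $n$ independent copies of $w+\xi$. There is a function $\Lambda$ of this sample, with $\|\Lambda\|_{L^4}\le C(1+\sigma)^{k+1}$, such that $\sup|\mathcal N|\le\Lambda/Q_\xi$ and, for all $x\in\mathbb R$,*

$$|\mathbb E_\xi\mathcal N(x+\xi)-x|\le\Lambda\left[\frac{(1+|x|)^k}{Q_\xi\sqrt n}+(\sigma+|x|)^p\right].$$

A *reference sample of level $\sigma$* consists of independent copies of $w+\xi$, where $w$ is independent of $\xi$, $\mathbb Ew=0$ and $\|w\|_{L^p}\le\sigma$. With this sample fixed, the denoised map is $\Phi(x)=\mathbb E_{U,\xi}\Psi(x+\xi)$.

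**Theorem 1.** *Let Assumption 2 hold and let $\delta=1/(\alpha\sqrt n)\le1$. Build $\Psi$ from a reference sample of size $n$ and level $\sigma>0$, with $s=\sigma\delta^{-1/p}+\rho$. Write $\mathcal E=\mathcal E(\sigma,\delta)=s\delta$. There is a function $\Xi$ of the sample, with $\mathbb E\Xi^2\le C$, such that*

$$\mathbb E_U\sup_y\|\Psi(y)\|^2\le\Xi^2n\mathcal E^2,\qquad \|\Phi(x)-x\|\le\Xi\Big(\mathcal E+\frac{\|x\|^p}{s^{p-1}}\Big)\quad\text{for all }x\in\mathbb R^d.$$

*Remark 2.* The choice of $s$ gives $\sigma^p/s^{p-1}\le\mathcal E$. Hence, for any $W$ independent of $(\xi,U)$ with $\|W\|_{L^p}\le\sigma$, the vector $\Psi(W+\xi)$ estimates $\mathbb EW$ with bias at most $2\Xi\mathcal E$. Since the theorem holds for all $x$ at once, the law of $W$ may be chosen after the reference sample is seen.

*Proof of Theorem 1.* Rescale so that $s=1$. Then $\rho\le1$, $\sigma^p\le\delta\le1$ and $\mathcal E=\delta$. Let $v$ be uniform on the sphere of radius $\sqrt d$. For fixed $v$, put

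$$\sigma_v=\|\langle v,w\rangle\|_{L^p},\qquad \rho_v=\mathbb E\big[\,|\langle v,\xi-\xi_0\rangle|\ \big|\ \|\xi-\xi_0\|\le\rho\big].$$

By Fact 3(a) and Minkowski's inequality, their $L^q$ norms over $v$ are at most $C_q\sigma$ and $C_q\rho$, for every $q\ge p$. Markov's inequality gives

$$\mathbb P\big(|\langle v,\xi-\xi_0\rangle|\le2\rho_v\big)\ge\alpha/2. \tag{5}$$

By Fact 1, $1/Q_{\langle v,\xi\rangle}\le4(1+\rho_v)/\alpha$.

Let $\Lambda_v$ be given by Lemma 3.2 in direction $v$, and set $\Xi_0=(\mathbb E_v[\Lambda_v^4(1+\rho_v)^4])^{1/4}$. Then

$$\mathbb E\Xi_0^4\le C\,\mathbb E_v\big[(1+\sigma_v)^{4k+4}(1+\rho_v)^4\big]\le C.$$

The $v_j$ are orthogonal, have length $\sqrt d$, and are each distributed as $v$. Therefore

$$\mathbb E_U\sup_y\|\Psi(y)\|^2\le\mathbb E_v\sup|\mathcal N_v|^2\le C\Xi_0^2/\alpha^2=C\Xi_0^2n\mathcal E^2.$$

Next put $e_v=\mathbb E_\xi\mathcal N_v(\langle v,x+\xi\rangle)-\langle v,x\rangle$. Since $x=\frac1d\sum_jv_j\langle v_j,x\rangle$, we have $\Phi(x)-x=\mathbb E_U\frac1d\sum_jv_je_{v_j}$. Jensen's inequality and orthogonality give $\|\Phi(x)-x\|^2\le\mathbb E_ve_v^2$. By Lemma 3.2,

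$$|e_v|\le C\Lambda_v(1+\rho_v)\big[\delta(1+|\langle v,x\rangle|)^k+(\sigma_v+|\langle v,x\rangle|)^p\big].$$

The Cauchy–Schwarz inequality in $v$ now yields

$$\|\Phi(x)-x\|\le C\Xi_0\big[\delta(1+\|x\|)^k+(\sigma+\|x\|)^p\big]\le C\Xi_0(\delta+\|x\|^p),$$

where we used $k<p$ and $\sigma^p\le\delta\le1$. Take $\Xi=C\Xi_0$. ∎

### 3.2 Location Estimation

Consider (2) under Assumption 2, with $w,w'$ centered and $\|w\|_{L^p},\|w'\|_{L^p}\le\sigma$. No symmetry is assumed and $\theta$ is arbitrary. Since $\Phi$ is accurate only near zero, we first need a coarse estimate.

**Lemma 3.3.** *If $\delta=1/(\alpha\sqrt n)\le c$, there is a polynomial-time estimator $\theta_0$ with $\|\theta_0-\theta\|\le C(\sigma+\rho\delta)$ with probability at least $0.9$.*

**Theorem 2.** *Let $\beta\in(0,1/2]$ and $n\ge C\alpha^{-2}\log(1/\beta)$. There is a polynomial-time estimator such that, with probability at least $1-\beta$,*

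$$\|\widehat\theta-\theta\|\le C\sigma\Big(\frac{\log(1/\beta)}{\alpha^2n}\Big)^{\frac{p-1}{2p}}+C\rho\Big(\frac{\log(1/\beta)}{\alpha^2n}\Big)^{\frac12}.$$

*Remark 3.* Let $\rho=0$ and $p\le2$, and fix $\beta$. If the observations with $\xi=0$ were labeled, averaging them would take order $\alpha^{-1}(\sigma/\varepsilon)^{p/(p-1)}$ samples. By Theorems 2 and 5, removing the labels exactly squares this number. As $p\to\infty$, the exponent of $\sigma/\varepsilon$ tends to the parametric value $2$.

*Proof of Theorem 2.* Suppose first that we have $2n$ observations of each kind, and let $\delta=1/(\alpha\sqrt n)\le c$. Compute $\theta_0$ from the first halves, and condition on a value for which Lemma 3.3 succeeds. Build $\Psi$ from the remaining $R_i$ as in Theorem 1. Using the remaining $Y_i$, set

$$\theta_1=\theta_0+\frac1n\sum_i\Psi(Y_i-\theta_0).$$

Given the reference sample, $\theta_1$ has variance at most $\Xi^2\mathcal E^2$ and mean $\theta_0+\mathbb E\Phi(w'+\theta-\theta_0)$. Its bias is therefore at most

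$$\Xi\Big(\mathcal E+C\,\frac{\sigma^p+(\rho\delta)^p}{s^{p-1}}\Big)\le C\Xi\mathcal E,$$

because $\rho\le s$ and $\delta\le1$. Hence its mean squared error is at most $C\mathcal E^2$. By Markov's inequality, $\|\theta_1-\theta\|\le C\mathcal E$ with overall probability at least $0.8$.

For general $\beta$, we use the median device of Nemirovski and Yudin (1983). Split the data into an odd number $\Theta(\log(1/\beta))$ of groups, and compute $\theta_1$ on each. By Hoeffding's inequality, a strict majority of the estimates is accurate with probability at least $1-\beta$. Return the estimate whose median distance to all the estimates is smallest. By the triangle inequality, this loses at most a factor of three. ∎

### 3.3 Non-convex Costs

Let $\mathcal X=\mathbb R^d$, let $\nabla f$ be $L$-Lipschitz, and let $f(x_1)-f^\star\le\Delta$.

**Theorem 3.** *Let Assumptions 1–3 hold, let $\beta\in(0,1/2]$, and put $T=1+\lceil11\Delta L/\varepsilon^2\rceil$. An $\varepsilon$-stationary point can be found with probability at least $1-\beta$ using*

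$$\frac{CT}{\alpha^2}\Big[1+\Big(\frac\sigma\varepsilon\Big)^{\frac{2p}{p-1}}+\Big(\frac\rho\varepsilon\Big)^2\Big]\log\frac T\beta$$

*queries, in time polynomial in this number and $d$.*

*Proof.* In case (a), take two batches of answers at $x$ and negate the first. They form an instance of (2) with oblivious noise $\xi-\nabla f(x)$ and shift $2\nabla f(x)$. In case (b), batches at $x_1$ and at $x$ form an instance with shift $\nabla f(x)-\nabla f(x_1)$. In both cases, Theorem 2 gives $g$ with $\|g-\nabla f(x)\|\le\varepsilon/4$ with probability at least $1-\beta/T$, using a $1/T$ share of the queries.

If $\|g\|\le3\varepsilon/4$, return $x$, which is $\varepsilon$-stationary. Otherwise move to $x-g/L$. By smoothness, this decreases $f$ by at least

$$\frac{\|g\|^2}{2L}-\frac{\varepsilon\|g\|}{4L}\ge\frac{\|g\|^2}{6L}\ge\frac{3\varepsilon^2}{32L}.$$

So the method stops within $T$ rounds, and a union bound finishes the proof. ∎

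### 3.4 Convex and Strongly Convex Costs

Here one query per step suffices. Let $\mathcal X$ be compact and convex with diameter $D$, and let $f$ be convex with minimizer $x^\star$. We use the usual moment condition for non-smooth problems.

**Assumption 4.** Given the past and the query $x$, $\mathbb EW(x)$ is a subgradient of $f$ at $x$, and $\|W(x)\|_{L^p}\le G$.

As in (1), the law of $W(x)$ depends only on $x$.

**Theorem 4.** *Let Assumptions 1, 2 and 4 hold, let $\delta=1/(\alpha\sqrt n)\le1$, and put $\mathcal E=\mathcal E(2G,\delta)$. Run Algorithm 1 with $s=\mathcal E/\delta$.*

1. *With $\gamma_t=D/(n\mathcal E)$, the average $\bar x$ of $x_1,\dots,x_n$ satisfies $\mathbb Ef(\bar x)-f^\star\le CD\mathcal E$.*
2. *If $f$ is $\mu$-strongly convex and $\gamma_t=4/(\mu(t+1))$, the average $\bar x$ with weights proportional to $t$ satisfies $\mathbb Ef(\bar x)-f^\star\le C\mathcal E^2/\mu$.*

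*Proof.* Step 1 produces a reference sample of level $2G$. In case (a), this holds because, for a uniform sign $\epsilon$, the vector $\epsilon\xi$ has the law of $\xi$ and is independent of $\epsilon W$.

By Theorem 1 and Remark 2, given the past, $\Psi(Y_t)$ has second moment at most $\Xi^2n\mathcal E^2$. Its mean is within $2\Xi\mathcal E$ of a subgradient at $x_t$. Put $d_t=\|x_t-x^\star\|$ and expand $d_{t+1}^2$, using that the projection is non-expansive. With $\mu=0$ in the convex case, this gives

$$\mathbb Ef(x_t)-f^\star\le\frac{\mathbb Ed_t^2-\mathbb Ed_{t+1}^2}{2\gamma_t}-\frac\mu2\mathbb Ed_t^2+2\mathcal E\,\mathbb E[\Xi d_t]+C\gamma_tn\mathcal E^2.$$

For the first claim, use $d_t\le D$ and average over $t$. For the second, use $2\mathcal E\Xi d_t\le\mu d_t^2/4+4\Xi^2\mathcal E^2/\mu$ and multiply by $t$, as in Lacoste-Julien et al. (2012):

$$t\big(\mathbb Ef(x_t)-f^\star\big)\le\frac\mu8\big[t(t-1)\mathbb Ed_t^2-t(t+1)\mathbb Ed_{t+1}^2\big]+\frac{Cn\mathcal E^2}\mu.$$

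Sum over $t$, divide by $n(n+1)/2$, and apply Jensen's inequality. ∎

## 4 Lower Bounds

The bounds in Subsections 4.1 and 4.2 hold even when the law of $\xi$ is symmetric and known. Subsection 4.3 shows that Assumption 1 cannot be dropped. Algorithms may be randomized and adaptive.

### 4.1 Location Estimation and Convex Costs

A rare large jump in $W$ changes its mean. Oblivious noise supported on a lattice can hide this jump.

**Lemma 4.1.** *Let $\alpha\le1/2$ and $\delta\le1$. There are independent real random variables $\xi,W$, with $\xi$ symmetric and satisfying Assumption 2, such that $\tau:=\mathbb EW\ge\mathcal E(\sigma,\delta)/64$ and*

$$\|W-\tau\|_{L^p}\le\sigma,\qquad\|W\|_{L^p}\le\max\Big\{\frac\sigma2,\frac{\rho\delta}4\Big\},\qquad \mathrm{KL}(\xi+W\,\|\,\xi-W)\le\frac{\alpha^2\delta^2}2.$$

**Theorem 5.** *Let $\alpha\le1/2$. The following hold already for $d=1$.*

1. *Let $\beta<1/16$ and $\delta=\alpha^{-1}\sqrt{\log(1/\beta)/n}\le1$. On some instance of Subsection 3.2, any given estimator has error at least $\mathcal E(\sigma,\delta)/64$ with probability greater than $\beta$.*
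2. *Let $\delta=1/(\alpha\sqrt n)$ and $\mathcal E=\mathcal E(G,\delta)\le G$. Under Assumptions 1(a), 2 and 4, every algorithm with $n$ queries has worst-case expected error at least $cD\mathcal E$ for convex costs on an interval of length $D$. For $\mu$-strongly convex costs on an interval of length $G/\mu$, it has worst-case expected error at least $c\mathcal E^2/\mu$.*

*Proof.* For the first claim, take $w=0$, $\theta=\pm\tau$ and $w'=\pm(W-\tau)$. The divergence between the two experiments is at most $\frac12\log(1/\beta)$. By Fact 3(e), the two probabilities of getting the sign of $\theta$ wrong sum to at least $\sqrt\beta/2>2\beta$.

For the second claim, apply Lemma 4.1 with $\sigma=G$, so that $\tau\le\|W\|_{L^p}\le G/2$. Center the interval at zero. Take $f_\pm(x)=\mu x^2/2\pm\tau x$, with answers $\mu x\pm W+\xi$, where $\mu=0$ in the convex case. The transcripts have divergence at most $1/2$. By Pinsker's inequality, on one of the two instances the output has the wrong sign with probability at least $1/4$. A wrong sign costs at least $\tau D/2$ in the convex case and $\tau^2/(2\mu)$ in the strongly convex case. ∎

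### 4.2 Non-convex Costs

**Theorem 6.** *Let $\alpha\le1/2$, $\rho=0$ and*

$$N_\star=\frac{\Delta L}{\alpha\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^{\frac{2p}{p-1}}.$$

*Suppose $\Delta L\ge C\varepsilon^2$ and $\sigma\ge C\varepsilon\sqrt{\log(2+N_\star)}$. For every algorithm with at most $cN_\star/(\log N_\star)^{p/(p-1)}$ queries, there is an instance of Subsection 3.3 satisfying Assumptions 1(a), 2 and 3 on which it returns an $\varepsilon$-stationary point with probability less than $1/2$. The dimension is $O(\Delta L\varepsilon^{-2}\log N_\star)$.*

*Remark 4.* As in Carmon et al. (2020) and Arjevani et al. (2023), we hide about $\Delta L/\varepsilon^2$ random vectors in the cost. Their chain constructions reveal these vectors along many orthogonal directions. Our noise law is the same at every query and hides jumps well in only a few directions. We therefore add a low-dimensional variable $y$, through which the hidden vectors have to be read one at a time.

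**The hard function.** Let $\chi$ equal $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $\chi'(1+t)=-30t^2(1-t)^2$ for $t\in[0,1]$. Put $\chi_a(v)=\chi(\|v\|/a)$.

Fix integers $T,B$ with $T\le e^{B/8}$. By Fact 3(d), there are unit vectors $a_1,\dots,a_T\in\mathbb R^B$ at mutual distance at least $1$, which serve as known addresses. Let $u_1,\dots,u_T\in\mathbb R^B$ be hidden unit vectors. In this subsection, $x=(x_1,\dots,x_T)$ consists of blocks in $\mathbb R^B$, and $y=(y_1,y_2)\in\mathbb R^{2B}$. For $A\subsetneq\{1,\dots,T\}$, let $j(A)$ be the first index outside $A$. Define

$$z_j(x)=\chi_{1/4}(x_j-u_j),\qquad f_0(x)=\sum_{j=1}^T\Big[\tfrac12(\|x_j\|-2)_+^2-z_j(x)\Big],$$

$$r(x)=\sum_{A\subsetneq\{1,\dots,T\}}\chi_{1/4}\big(z(x)-\mathbf 1_A\big)\,\big(a_{j(A)},\ \chi_3(x_{j(A)})\,x_{j(A)}\big),$$

$$h(y)=\frac12\sum_{j=1}^T\chi_{1/4}(y_1-a_j)\,\chi_3(y_2)\,\|y_2-u_j\|^2,$$

$$f(x,y)=f_0(x)+\sqrt{1+\|y-r(x)\|^2}+\kappa h(y). \tag{6}$$

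The map $r$ selects the first block that has not reached its target $u_j$. The middle term of (6) ties $y$ to that block and its address, and $h$ pulls it toward the target.

**Lemma 4.2.** *There are absolute constants $\kappa,L_0>0$ such that $\nabla f$ is $L_0$-Lipschitz, $\kappa\|\nabla h\|\le1$, and $f(0)-f^\star\le T+L_0$. Moreover, $\|\nabla f(x,y)\|\le\kappa^2$ implies $\|x_j-u_j\|<1/2$ for every $j$.*

*Proof of Theorem 6.* Take $T=\lfloor c\Delta L/\varepsilon^2\rfloor\ge1$ and $B=\lceil8\log(16N_\star)\rceil$. The function

$$\frac{\varepsilon^2L_0}{\kappa^4L}\,f\Big(\frac{\kappa^2L}{\varepsilon L_0}\,\cdot\Big)$$

is $L$-smooth and has gap at most $\Delta$ at the origin. Its gradients are $\varepsilon/\kappa^2$ times those of $f$. So it suffices to treat $f$ with accuracy $\kappa^2$ and noise level $\bar\sigma=\kappa^2\sigma/\varepsilon\ge2\sqrt{2B}$.

*The oracle.* Define $b$ by $b^{p-1}\sqrt{2B}=(\bar\sigma/2)^p$, so that $b\ge\sqrt{2B}$. The gradient of the first two terms of (6) is returned exactly. The remaining part, $g=\kappa\nabla h(y)\in\mathbb R^{2B}$, is replaced by a jump $J$. It equals $b\,\mathrm{sign}(g_i)e_i$ with probability $|g_i|/b$ for each $i$, and is zero otherwise. This is well defined because $\|g\|_1\le\sqrt{2B}$. We have $\mathbb EJ=g$ and $\|J\|_{L^p}\le\bar\sigma/2$, so Assumption 3 holds.

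Let $\zeta\in\mathbb R^{2B}$ have independent coordinates with $\mathbb P(\zeta_i=bl)\propto(8B)^{-|l|}$ for $l\in\mathbb Z$. Then $\mathbb P(\zeta=0)\ge(1-\frac1{4B})^{2B}\ge\frac12$. The likelihood ratio of $\zeta+J$ against $\zeta$ is

$$1+\sum_i\frac{|g_i|}b(\ell_i-1),$$

where $\ell_i$ is the ratio for a one-step shift of coordinate $i$. The $\ell_i$ are independent, have mean one, and lie in $[0,8B]$, so each has variance at most $8B$. Bounding KL by the chi-squared divergence gives $\mathrm{KL}(\zeta+J\|\zeta)\le8B/b^2$.

The oblivious noise $\xi$ acts on the $y$ coordinates. It equals $\zeta$ with probability $2\alpha$ and is $N(0,VI)$ otherwise. It is symmetric, and $\mathbb P(\xi=0)\ge\alpha$. By joint convexity of KL, for large $V$,

$$\mathrm{KL}(\xi+J\,\|\,\xi)\le\frac{16\alpha B}{b^2}+\frac{b^2}{2V}\le\frac{17\alpha B}{b^2}=:K_0.$$

*Information about one target.* Draw the $u_j$ independently and uniformly from the unit sphere. Consider an algorithm with $N$ queries, and treat its output as one more, unanswered query. Let $N_j$ count the answered queries with $\|y_1-a_j\|<1/2$. These balls are disjoint, so we can fix $j$ with $\mathbb EN_j\le N/T$.

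Call a query a *hit* if $\|x_j-u_j\|<1/2$. By Lemma 4.2, success requires a hit. Define a comparison oracle by replacing $z_j$ with zero and deleting the $j$th term of $h$. Its transcript is independent of $u_j$. A hit implies $\langle u_j,x_j\rangle>\frac{\sqrt3}2\|x_j\|$. By Fact 3(c), a hit therefore occurs under the comparison oracle with probability at most $(N+1)e^{-3B/8}$.

Now fix all the targets and stop both transcripts at the first hit, before it is answered. At earlier queries, $z_j$ and $\nabla z_j$ vanish, so the exact parts of the two answers agree. The random parts differ only when $\|y_1-a_j\|<1/2$, and there the comparison oracle has $J=0$. By the chain rule, the divergence of the true stopped transcript from the comparison one is at most $K_0\,\mathbb E[N_j\mid u_1,\dots,u_T]$. Pinsker's and Jensen's inequalities give

$$\mathbb P(\text{success})\le(N+1)e^{-3B/8}+\sqrt{\frac{K_0N}{2T}}.$$

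This is less than $1/2$ when $N\le\min\{N_\star,T/(8K_0)\}$. Since $T/K_0\ge cN_\star/B^{p/(p-1)}$, some choice of targets gives the required instance. ∎

### 4.3 Unidentified Offset

Without Assumption 1, Diakonikolas et al. (2023) return a list of points and show that it must be exponentially long. One might hope that Theorem 2 lets us compute such a list from polynomially many queries. In high dimension this is impossible.

**Theorem 7.** *Let $p=2$, $\alpha\in(0,1)$, $m=\lfloor\sigma^2\log(1/\alpha)/(1536\varepsilon)^2\rfloor\ge1$ and $d\ge m$. Consider an algorithm that makes $N$ queries and returns $\ell$ points. There is an instance satisfying Assumption 3, with $\mathbb P(\xi=0)\ge\alpha$, $\frac12I\preceq\nabla^2f\preceq\frac32I$ and $f(0)-f^\star\le C\varepsilon^2$, on which the list contains an $\varepsilon$-stationary point with probability at most $Ne^{-m/8}+\ell e^{-d/5}$.*

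*Remark 5.* For $\varepsilon\le\sigma$, the exponent is optimal up to a constant, by the scheme of Diakonikolas et al. (2023). An average of $m'=\lceil128\sigma^2/\varepsilon^2\rceil$ answers at the initial point is within $\varepsilon/8$ of the gradient with probability at least $\alpha^{m'}/2$. It suffices to run $T$ rounds of the method of Theorem 3, with differences estimated to accuracy $\varepsilon/8$, from each of $O(\alpha^{-m'})$ such guesses.

*Proof of Theorem 7.* Put $\lambda=\log(1/\alpha)$ and $b=\sigma/\sqrt\lambda$. Let $P_1,\dots,P_m$ be independent Poisson variables of mean $\lambda/m$. For $A\subseteq\{1,\dots,m\}$, define

$$\xi_A=b\sum_{i\notin A}P_ie_i,\qquad w_A=b\sum_{i\in A}\Big(P_i-\frac\lambda m\Big)e_i,\qquad \theta_A=\frac{b\lambda}m\sum_{i\in A}e_i.$$

Then $\xi_A$ and $w_A$ are independent, $\mathbb P(\xi_A=0)\ge\alpha$, $\mathbb Ew_A=0$ and $\mathbb E\|w_A\|^2\le\sigma^2$. The sum $\theta_A+w_A+\xi_A$ does not depend on $A$.

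Put $r=\frac\sigma4\sqrt{\lambda/m}$, so that $384\varepsilon\le r\le C\varepsilon$ and $\|\theta_A\|\le4r$. By Fact 3(d), there is a family $\mathcal A$ of at least $e^{m/8}$ sets whose vectors $\theta_A$ are $2r$-separated. Draw independent uniform unit vectors $u_A\in\mathbb R^d$, and define

$$\psi_u(v)=\frac{\langle u,v\rangle}{48}(1-\|v\|^2)_+^3,\qquad F(x)=\frac{\|x\|^2}2+r^2\sum_{A\in\mathcal A}\psi_{u_A}\Big(\frac{x+\theta_A}r\Big),$$

and $f_A(x)=F(x)+\langle\theta_A,x\rangle$.

The function $(1-\|v\|^2)_+^3$ has gradient norm at most $6$ and Hessian norm at most $12$. Hence $\|\nabla^2\psi_u\|\le1/2$. The perturbations live on disjoint open balls, which gives the Hessian bounds for $f_A$. Also $\nabla f_A(-\theta_A)=ru_A/48$. It follows that $\|\nabla f_A(0)\|\le7r$, and strong convexity gives the gap bound.

Suppose $x$ is $\varepsilon$-stationary for $f_A$, and put $v=-48(x+\theta_A)/r$. Comparing the gradients at $x$ and $-\theta_A$ gives $\|u_A-v\|\le\frac18+\frac12\|v\|$. So $\|v\|\ge\frac7{12}$ and $\|u_A-v\|\le\frac57\|v\|$. Squaring, we obtain

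$$\langle u_A,v\rangle\ge\tfrac12\big(1+\tfrac{24}{49}\|v\|^2\big)\ge\tfrac23\|v\|. \tag{7}$$

Choose $A$ uniformly from $\mathcal A$, and answer queries by $\nabla f_A(x)+w_A+\xi_A$. The transcript is independent of $A$. Hence the ball of radius $r$ around $-\theta_A$ is queried with probability at most $Ne^{-m/8}$. If it is not queried, the output agrees with that of a run in which the $A$th perturbation is deleted. That run is independent of $u_A$. By Fact 3(c), each of its $\ell$ points satisfies (7) with probability at most $e^{-2d/9}\le e^{-d/5}$. Averaging over $A$ and the hidden vectors gives the instance. ∎

## 5 Conclusion

Location estimation under oblivious noise has polynomial, dimension-free sample complexity, which we determined up to constants for every moment order. Once the offset is identified, the same nonlinearity gives optimal rates for convex and strongly convex costs, and the optimal exponent of $\varepsilon$ for non-convex costs. If it is not identified, exponentially many queries are needed. For non-convex costs, a gap of $1/\alpha$ and logarithmic factors remains. That lower bound also uses a general unbiased gradient estimator, and we have not proved it for gradients of sample losses.

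## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- A. Armacki, P. Sharma, G. Joshi, D. Bajović, D. Jakovetić, S. Kar. High-probability convergence bounds for nonlinear stochastic gradient descent under heavy-tailed noise. arXiv:2310.18784, 2023.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- E. Candès, T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- A. Delaigle, P. Hall. Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Stat. Soc. B*, 2016.
- I. Diakonikolas, S. Karmalkar, J. Park, C. Tzamos. First order stochastic optimization with oblivious noise. *NeurIPS*, 2023. arXiv:2408.02090.
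- T. d'Orsi, G. Novikov, D. Steurer. Consistent regression when oblivious outliers overwhelm. *ICML*, 2021.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- S. Gupta, J. Lee, E. Price, P. Valiant. Finite-sample maximum likelihood estimation of location. *NeurIPS*, 2022.
- D. Jakovetić, D. Bajović, A. Sahu, S. Kar, N. Milošević, D. Stamenković. Nonlinear gradient mappings and stochastic optimization: a general framework with applications to heavy-tail noise. *SIAM J. Optim.*, 2023.
- S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- B. Polyak, Y. Tsypkin. Adaptive estimation algorithms: convergence, optimality, stability. *Autom. Remote Control*, 1979.
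- N. Puchkin, E. Gorbunov, N. Kutuzov, A. Gasnikov. Breaking the heavy-tailed noise barrier in stochastic optimization problems. *AISTATS*, 2024.
- O. Smith. Posicast control of damped oscillatory systems. *Proc. IRE*, 1957.
- A. Suggala, K. Bhatia, P. Ravikumar, P. Jain. Adaptive hard thresholding for near-optimal consistent robust regression. *COLT*, 2019.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- J. Zhang, S. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, S. Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

## Appendix A: Introduction

Appendix B collects properties of logistic smoothing and standard probabilistic tools. Appendix C proves the five lemmas.

## Appendix B: Useful Facts

For a real random variable $X$, let $H_X(u)=\mathbb ES(u-X)$ and $M_X=\sup H_X'$.

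**Fact 1.** *For $0\le j\le k$, $|H_X^{(j+1)}|\le CH_X'$, with $C=1$ if $j\le1$. In particular, $H_X'(u+t)\ge e^{-|t|}H_X'(u)$. Moreover, $cQ_X\le M_X\le CQ_X$, and $\mathbb P(|X-a|\le r)\le(1+r)Q_X$ for all $a$ and $r\ge0$.*

*Proof.* Since $S'=S(1-S)$, each $S^{(j+1)}$ is $S'$ times a polynomial in $S$, and $S''=S'(1-2S)$. The comparison of $M_X$ and $Q_X$ follows from $\frac14e^{-|u|}\le S'(u)\le e^{-|u|}$, by summing over intervals of length two. Covering $[a-r,a+r]$ by such intervals gives the last claim. ∎

**Fact 2.** *Build $\widehat H$ from $n$ independent copies of $X$. Let $K_n$ be the Kolmogorov distance between their empirical law and the law of $X$. Then $\|K_n\|_{L^8}\le C/\sqrt n$. For $0\le j\le k$, every $u\in\mathbb R$ and a nearest point $u'\in\Gamma$,*

$$|\widehat H^{(j)}(u)-H_X^{(j)}(u)|\le CK_n,\qquad|\widehat H^{(j)}(u)-\widehat H^{(j)}(u')|\le C/n,$$

*with $C=1$ if $j\le1$.*

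*Proof.* The moment bound follows from the Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(K_n>t)\le2e^{-2nt^2}$. Integration by parts bounds the first difference by $K_n\int|S^{(j+1)}|$.

For the second, either $|u-u'|\le1/n$, or the segment from $u$ to $u'$ stays at distance at least $n$ from all sample points. In both cases, the integral of $\widehat H'$ over the segment is at most $1/n$. Now apply Fact 1 to the empirical law. ∎

**Fact 3** (Ball, 1997; Tsybakov, 2009; Vershynin, 2018).

- (a) If $v$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, then $\|\langle v,x\rangle\|_{L^q}\le C_q\|x\|$, with $C_q$ depending only on $q$.
- (b) Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^d$, with $m\ge Cd$. With probability at least $0.95$, every $x$ satisfies $\sum_j|\langle g_j,x\rangle|\ge m\|x\|/2$ and $\sum_j\langle g_j,x\rangle^2\le4m\|x\|^2$. The first bound follows from symmetrization and contraction, and the second from the Gaussian operator norm bound.
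- (c) If $u$ is a uniform unit vector in $\mathbb R^d$ and $\|e\|=1$, then $\mathbb P(\langle u,e\rangle\ge t)\le e^{-dt^2/2}$ for $t\ge0$.
- (d) The cube $\{0,1\}^m$ contains at least $e^{m/8}$ points at mutual Hamming distance at least $m/4$.
- (e) The two error probabilities of any test between laws $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$.

## Appendix C: Missing Proofs

*Proof of Lemma 3.1.* Factor $q$ into real linear and irreducible quadratic factors $q_i$ with $q_i(0)=1$. For each factor, we find a non-negative measure $\mu_i$ of mass at most $2^{\deg(q_i)/2}$ and a non-negative finite measure $\nu_i$ such that

$$\mu_i*\big(q_i(\partial)\varphi\big)=\varphi+\nu_i*\varphi \tag{8}$$

for every smooth bounded $\varphi$ with bounded derivatives.

For a linear factor $1+a\partial$, we have

$$\int_0^\infty e^{-t}\,[(1+a\partial)\varphi](u-at)\,dt=\varphi(u).$$

This is (8) with $\mu_i$ of mass one and $\nu_i=0$.

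A quadratic factor has the form $((\partial+a)^2+b^2)/(a^2+b^2)$ with $b>0$. By reflection, we may assume $a\ge0$. We cut its impulse response after half a period, a device known in control as Posicast (Smith, 1957). Two integrations by parts give

$$\int_0^{\pi/b}\frac{a^2+b^2}b\,e^{-at}\sin(bt)\,[q_i(\partial)\varphi](u-t)\,dt=\varphi(u)+e^{-a\pi/b}\varphi(u-\pi/b).$$

The kernel is non-negative. Taking $\varphi=1$ shows that its mass is at most $2$.

Convolution commutes with differentiation, so the identities (8) can be composed. This gives $\mu*(q(\partial)g)=g+\nu*g$, where $\mu,\nu\ge0$ and $\mu$ has mass at most $2^{m/2}$. Since $g\ge0$, the right side is at least $g$. ∎

*Proof of Lemma 3.2.* Put $A=2^k/\widehat M$ and $R=w+\xi$. By construction, $|\mathcal N|\le A$.

*Step 1: the value of (4) is at most $CA/n$.* The curve $V(u)=(\widehat H'(u),\dots,\widehat H^{(k)}(u))$ is continuous and vanishes at infinity. So the convex hull $\mathcal V$ of $\{0\}\cup\{\pm V(u):u\in\mathbb R\}$ is compact. Lemma 3.1, applied to $g=\widehat H'$, gives

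$$\sup_u|\langle t,V(u)\rangle|\ge|t_1|/A\qquad\text{for every }t\in\mathbb R^k.$$

By the separation theorem, $e_1/A\in\mathcal V$. Thus $e_1$ is a finite combination of vectors $V(u)$, with total absolute weight at most $A$. By Fact 2, moving each $u$ to the grid changes each coordinate of this combination by at most $CA/n$.

*Step 2: derivatives averaged over $w$.* Let

$$\varphi(x)=\mathbb E_\xi\mathcal N(x+\xi)-x=\sum_u\lambda_u\big(\widehat H(u)-H_\xi(u-x)\big)-x.$$

We have $\mathbb E_wH_\xi(u-w)=H_R(u)$ and $\mathbb Ew=0$. Step 1 and Fact 2 therefore give

$$|\mathbb E_w\varphi^{(j)}(w)|\le E_1:=CA(K_n+1/n),\qquad0\le j\le k. \tag{9}$$

*Step 3: removing $w$.* By Fact 1, the derivatives of $\varphi(x)+x$ of orders $k$ and $k+1$ are bounded by $CAM_\xi\le CAQ_\xi$. So, with $E_2=CAQ_\xi$,

$$|\varphi^{(k)}(x)-\varphi^{(k)}(0)|\le E_2\min\{1,|x|\}\le E_2|x|^{p-k}.$$

Integrating gives, for $0\le j\le k$,

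$$\Big|\varphi^{(j)}(x)-\sum_{l=0}^{k-j}\varphi^{(j+l)}(0)\frac{x^l}{l!}\Big|\le E_2|x|^{p-j}. \tag{10}$$

Substitute $x=w$, take the expectation, and use (9):

$$|\varphi^{(j)}(0)|\le E_1+E_2\sigma^{p-j}+\sum_{l=1}^{k-j}|\varphi^{(j+l)}(0)|\,\sigma^l.$$

Downward induction on $j$ yields $|\varphi^{(j)}(0)|\le CE_1(1+\sigma)^{k-j}+CE_2\sigma^{p-j}$. Inserting this in (10) with $j=0$, we get

$$|\varphi(x)|\le CE_1(1+\sigma)^k(1+|x|)^k+CE_2(\sigma+|x|)^p.$$

Both claimed inequalities thus hold with $\Lambda=C(1+\sigma)^kAQ_\xi(1+\sqrt nK_n)$.

*Step 4: the moment bound.* Since $\mathbb P(|w|\le2\sigma)\ge1/2$, Fact 1 gives $Q_R\ge Q_\xi/(4+4\sigma)$. Fix an interval of length two that contains $R$ with probability $\pi_0\ge Q_R/2$, and let $Z$ count the sample points in it. The sample points belong to $\Gamma$, so $\widehat M\ge S'(2)\max\{Z,1\}/n$. By Chernoff's inequality,

$$\mathbb E\Big(\frac{n\pi_0}{\max\{Z,1\}}\Big)^8\le2^8+(n\pi_0)^8e^{-n\pi_0/8}\le C.$$

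Hence $\|AQ_\xi\|_{L^8}\le C(1+\sigma)$. Fact 2 and the Cauchy–Schwarz inequality give the bound on $\|\Lambda\|_{L^4}$. ∎

*Proof of Lemma 3.3.* *Step 1: one dimension.* Suppose $\mathbb E|w|,\mathbb E|w'|\le\sigma'$. Build $\widehat H_1$ and $\widehat H_2$ from the samples of $R$ and $Y$. Let $u_1$ maximize $\widehat H_1'$ on the first grid. Let $u_2$ minimize $|\widehat H_2(u)-\widehat H_1(u_1)|$ on the second grid. Since $\widehat H_2$ has range $(0,1)$, this minimum is at most $1/n$ by Fact 2. The estimate is $u_2-u_1$, and we write $t=u_2-u_1-\theta$ for its error.

Put $M=M_\xi$ and $\omega=\sigma'M+K_n+1/n$, where $K_n$ is the larger of the two Kolmogorov distances. Suppose $\omega\le M/12$. By Facts 1 and 2, each of

$$\widehat H_1-H_\xi,\qquad\widehat H_1'-H_\xi',\qquad\widehat H_2(\cdot+\theta)-H_\xi$$

is bounded in absolute value by $\sigma'M+K_n$. It follows that $H_\xi'(u_1)\ge M-2\omega\ge M/2$, and that

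$$2\omega\ge|H_\xi(u_1+t)-H_\xi(u_1)|\ge\frac M2\big(1-e^{-|t|}\big)\ge\frac M4\min\{|t|,1\}.$$

Since $8\omega/M<1$, we conclude that $|t|\le8\omega/M$.

*Step 2: a random direction.* Let $g$ be a standard Gaussian vector, and define $\rho_g$ as in the proof of Theorem 1. By Markov's inequality and Fact 2, there is a constant $C_1$ such that the following hold with probability at least $1-10^{-4}$:

- the projections of $w,w'$ on $g$ have first absolute moments at most $C_1\sigma$;
- $\rho_g\le C_1\rho$;
- the projected samples have $K_n\le C_1/\sqrt n$.

Apply Step 1 to the projections divided by $s_0=24C_1(\sigma+\rho)$. On the event above, (5) and Fact 1 give $M\ge c\alpha$. So $\omega/M\le C_1\sigma/s_0+C\delta\le1/12$ when $\delta\le c$. After multiplying by $s_0$, we have estimated $\langle g,\theta\rangle$ to within $\eta=C(\sigma+\rho\delta)$.

*Step 3: combining directions.* Repeat Step 2 with $m=\lceil Cd\rceil$ independent directions $g_j$ and the same data, obtaining estimates $t_j$. Let $\mathcal B$ be the set of indices whose error exceeds $\eta$. By Markov's inequality, $|\mathcal B|\le m/256$ with probability at least $0.95$. We use $\ell_1$ decoding (Candès and Tao, 2005): let $\theta_0$ minimize $\sum_j|\langle g_j,x\rangle-t_j|$ over $x$.

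Put $v=\theta_0-\theta$. Comparing the objective at $\theta_0$ and at $\theta$ gives

$$\sum_j|\langle g_j,v\rangle|-2\sum_{j\in\mathcal B}|\langle g_j,v\rangle|\le2m\eta.$$

On the event of Fact 3(b), the first sum is at least $m\|v\|/2$. The second is at most $2\sqrt{m|\mathcal B|}\,\|v\|\le m\|v\|/8$. Hence $\|v\|\le8\eta$ with probability at least $0.9$. The decoding is a linear program, solvable in time polynomial in its encoding length. ∎

*Proof of Lemma 4.1.* Suppose first that $\sigma\delta^{1-1/p}\ge\rho\delta$. Put $q=\delta/16$ and $b=\frac\sigma2q^{-1/p}$. Let $W=b$ with probability $q$, and $W=0$ otherwise. Then $\|W\|_{L^p}=\sigma/2$, $\|W-\tau\|_{L^p}\le\sigma$ and $\tau=bq\ge\sigma\delta^{1-1/p}/32$. Let

$$\mathbb P(\xi=bl)=\alpha\Big(\frac{1-\alpha}{1+\alpha}\Big)^{|l|},\qquad l\in\mathbb Z.$$

The ratio of neighboring probabilities is within $4\alpha$ of one. So the likelihood ratios of $\xi\pm W$ against $\xi$ are within $4\alpha q$ of one. Bounding KL by the chi-squared divergence gives

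$$\mathrm{KL}(\xi+W\,\|\,\xi-W)\le\frac{(8\alpha q)^2}{1-4\alpha q}\le128\alpha^2q^2=\frac{\alpha^2\delta^2}2.$$

Otherwise, let $\xi$ be Laplace with scale $b=\rho/(2\alpha)$, and let $W=\tau=\rho\delta/4$. Then $\mathbb P(|\xi|\le\rho)=1-e^{-2\alpha}\ge\alpha$. The divergence is $e^{-2\tau/b}+2\tau/b-1\le2\tau^2/b^2=\alpha^2\delta^2/2$. In both cases, $\tau\ge\mathcal E(\sigma,\delta)/64$. ∎

*Proof of Lemma 4.2.* All constants here are absolute.

*Step 1: smoothness.* The functions $\chi_{1/4}$ and $\chi_3$ are twice continuously differentiable, with dimension-free derivative bounds. Each $z_j$ depends only on its own block. Hence $\|Dz[v]\|\le C\|v\|$ and

$$\|D^2z[v,v']\|\le C\Big(\sum_j\|v_j\|^2\|v_j'\|^2\Big)^{1/2}\le C\|v\|\|v'\|.$$

The vectors $\mathbf 1_A$ are $1$-separated, and so are the addresses $a_j$. Thus, in each of $r$ and $h$, the summands are non-zero on disjoint open sets. It follows that $r$, $h$ and their first two derivatives are bounded by $C$.

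The gradient of $f_0$ is $C$-Lipschitz, and $V(y)=\sqrt{1+\|y\|^2}$ has bounded first and second derivatives. This proves smoothness, uniformly over $\kappa\le1$, and gives $\kappa\|\nabla h\|\le1$ for small $\kappa$. Also $f\ge-T$ and $f(0)\le C$.

*Step 2: the cost without $y$.* Suppose some block has $\|x_i-u_i\|\ge1/2$, so that $z_i(x)=0$. We show that $F=f_0+\kappa\,h\circ r$ satisfies $\|\nabla F(x)\|\ge\kappa/4$. If $\|\nabla f_0(x)\|\ge1$, this is clear for small $\kappa$.

Assume instead that $\|\nabla f_0(x)\|<1$. In each block, the two terms of $f_0$ have disjoint supports. Hence $\|x_j\|<3$ for all $j$, and $\sum_j\|\nabla z_j\|^2<1$. The function $|\chi'|$ is symmetric about $3/2$ and increasing on $[1,3/2]$, so $\min\{\chi,1-\chi\}\le|\chi'|/2$. This gives $\|\nabla z_j\|\ge8\min\{z_j,1-z_j\}$.

Therefore $\|z(x)-\mathbf 1_A\|<1/8$ for some set $A$, and $i\notin A$. Let $j=j(A)$. In a neighborhood of $x$, we have $r=(a_j,x_j)$ and $h\circ r=\frac12\|x_j-u_j\|^2$. Both terms of $f_0$ in block $j$ are non-decreasing along rays from $u_j$, so

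$$\langle\nabla_{x_j}F(x),x_j-u_j\rangle\ge\kappa\|x_j-u_j\|^2.$$

Since $z_j(x)<1$, we have $\|x_j-u_j\|>1/4$, which proves the claim.

*Step 3: restoring $y$.* Suppose $\|\nabla f(x,y)\|\le\kappa^2$. From $\nabla_yf=\nabla V(y-r(x))+\kappa\nabla h(y)$ we get $\|\nabla V(y-r(x))\|\le C\kappa$. For small $\kappa$, this implies $\|y-r(x)\|\le C\kappa$. The chain rule gives

$$\nabla_xf+Dr(x)^\top\nabla_yf=\nabla f_0(x)+\kappa Dr(x)^\top\nabla h(y).$$

The left side has norm at most $C\kappa^2$, and the right side is within $C\kappa^2$ of $\nabla F(x)$. So $\|\nabla F(x)\|\le C\kappa^2<\kappa/4$ once $\kappa$ is small enough. By Step 2, every block satisfies $\|x_j-u_j\|<1/2$. ∎
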